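# Global Linear Convergence of Compound Gaussian Least Squares, with Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear inverse problems with a compound Gaussian prior, Lyons, Raj and Cheney introduced the CG-LS algorithm and proved that the smallest squared gradient norm among $K$ iterates is $O(1/K)$. This paper gives conditions under which the same algorithm converges linearly, from every initial point, to the global minimizer of its nonconvex cost. For the logarithmic nonlinearity used in practice, this holds for every matrix when $\|y\|^2<4\mu$, where $y$ is the data and $\mu$ weights the scale penalty. The constant $4$ is optimal. Under a restricted eigenvalue condition it holds for arbitrary dense signals whose energy is proportional to the dimension. For Gaussian matrices this second regime begins sharply at the sampling ratio
$$p_\star=\frac{1}{1+(2+\sqrt3)e^{\sqrt3}}\approx0.0453 .$$
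Finally, for every analytic nonlinearity and almost all data of any size, the iterates converge linearly to a stationary point.

**Index Terms.** Inverse problems, compound Gaussian prior, nonconvex optimization, linear convergence, compressive sensing.

## Nomenclature

- $\|\cdot\|$: Euclidean norm of a vector, or spectral norm of a matrix.
- $\odot$: Hadamard product. Scalar functions act on vectors componentwise.
- $D\{v\}$: diagonal matrix with diagonal $v$. We write $A_v=AD\{v\}$.
- $a_i$: column $i$ of $A$.
- $w_S$, $P_{SS}$: subvector and principal submatrix indexed by $S$.

## I. Introduction

Tomography and compressive sensing both require coefficients $c\in\mathbb R^n$ to be recovered from measurements $y=Ac+\nu\in\mathbb R^m$, usually with $m<n$. The compound Gaussian prior accounts for heavy-tailed coefficients by writing $c=z\odot u$, where $u$ and a nonlinear transform $f(z)$ of the positive scales $z$ are Gaussian. On this basis, Lyons, Raj and Cheney [1] proposed to minimize
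$$F(u,z)=\|y-A(z\odot u)\|^2+\lambda\|u\|^2+\mu\|f(z)\|^2,\qquad\lambda,\mu>0,\tag{1}$$
by a block descent method called compound Gaussian least squares (CG-LS). All their experiments take $f=\ln$.

Their main theorem [1, Theorem 4] shows that the gradients tend to zero and that $\min_{k\le K}\|\nabla F(u_k,z_k)\|^2=O(1/K)$. It allows convergence to a saddle point or to a poor local minimizer. A linear rate is obtained in [1, Theorem 5] for suitably scaled data, and only from an unspecified neighborhood of a local minimizer.

### A. Contributions

We keep the algorithm and the assumptions of [1] on its steps, and prove the following.

1. For $f=\ln$, every matrix $A$, and $\|y\|^2<4\mu$, CG-LS converges linearly to the global minimizer from every initial point. The constant $4$ cannot be increased. For every other $f$ admitted in [1], we locate the corresponding threshold for a unique nondegenerate stationary point within a factor of two (Proposition 2, Theorems 3 and 5).
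2. Under a restricted eigenvalue condition, the admissible energy grows from order $\mu$ to order $\mu n$. The signal need not be sparse, and its individual entries need not be bounded. The gradient version of CG-LS then solves (1) globally in polynomially many iterations (Theorems 4 and 5).
3. For Gaussian matrices, this enlarged range holds at every sampling ratio above $p_\star$. Below $p_\star$, non-global local minimizers appear at an energy independent of $n$ (Theorem 7).
4. Without any size restriction, $O(1/K)$ improves to a linear rate for almost every $y$, provided $f$ is analytic and $A$ has no zero column (Theorem 6).

### B. Convergence Theory for Scale Mixture Priors

The authors of [1] later treated more general scale regularizers [2]. To our knowledge, that work does not address global optimality. The Kurdyka–Łojasiewicz theory [3] gives convergence of descent methods for analytic costs, but by itself it yields neither a linear rate nor a global minimizer.

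For conditionally Gaussian priors with gamma hyperpriors, alternating minimization converges linearly to the global minimizer because the cost is jointly convex [4], [5]. For nonconvex generalized gamma hyperpriors, regions of local convexity have been identified and used in hybrid solvers [6]. In sparse regression, restricted eigenvalue conditions give unique stationary points and fast algorithms for nonconvex penalties [7], [8]. We borrow from that literature the idea of weighing the concavity of a penalty against a restricted eigenvalue. Those results assume a sparse signal, whereas ours do not.

Three further tools are borrowed. Elimination of $u$ is variable projection [9], applied to Hadamard products in [10]. Linear rates follow from gradient inequalities as in Polyak [11]. Theorem 6 uses a standard Sard argument, in the spirit of the genericity results in [12]. The new ingredients are the curvature bound of Theorem 3 and the global gradient inequality of Theorem 4.

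## II. Iterative Algorithm (CG-LS)

As in [1], let $f$ be $C^2$ on $\mathcal Z=(z_{\min},\infty)$, where $z_{\min}\ge0$, and let $|f|\to\infty$ at both ends of $\mathcal Z$. The sublevel sets of $F$ are then compact. For fixed $z$, the minimizer in $u$ is
$$u(z)=A_z^T(A_zA_z^T+\lambda I)^{-1}y .$$

CG-LS starts from $z_0\in\mathcal Z^n$ and $u_0=u(z_0)$. Iteration $k$ takes $J\ge1$ steepest descent steps on $F(u_{k-1},\cdot)$ to obtain $z_k$, and then sets $u_k=u(z_k)$.

Each step may use its own norm, with dual norm $\|\cdot\|_*$. In that norm the direction $d$ has length $\|\nabla_zF\|_*$, and $d^T\nabla_zF=-\|\nabla_zF\|_*^2$. The step size is the largest $\eta\in\{1,\beta,\beta^2,\dots\}$ that keeps the point in $\mathcal Z^n$ and lowers the cost by at least $\alpha\eta\|\nabla_zF\|_*^2$. Here $\alpha\in(0,1/2]$ and $\beta\in(0,1)$.

We assume, as does [1, Theorem 4], that the first norm of every iteration and its dual are at least $\gamma\|\cdot\|$ for a fixed $\gamma>0$. The stopping tolerance is zero. We write $F_k=F(u_k,z_k)$ and $F^*=\min F$.

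### A. Uniqueness of Minimizers

Define
$$\phi(z)=F(u(z),z),\qquad \rho(z)=y-A_zu(z),\qquad G(z)=y^T\rho(z),\qquad \kappa(\zeta)=\frac{f(\zeta)f'(\zeta)}{\zeta}.$$
Since $\nabla F(u(z),z)=(0,\nabla\phi(z))$, the stationary points of $F$ correspond to those of $\phi$. The gradient formula below is contained in [1, Lemma 1].

**Lemma 1.** *With $u=u(z)$ and $\rho=\rho(z)$,*
$$G=\|\rho\|^2+\lambda\|u\|^2\le\|y\|^2,\qquad \lambda\|u\|^2\le\tfrac14\|y\|^2,\qquad \partial_i\phi=\frac2{z_i}\big(\mu z_i^2\kappa(z_i)-\lambda u_i^2\big).$$
*At a stationary point,*
$$\nabla^2\phi=2\mu D\{z\odot\kappa'(z)\}+8\lambda A_u^T(A_zA_z^T+\lambda I)^{-1}A_u .\tag{2}$$

*Proof.* Put $\Sigma=A_zA_z^T+\lambda I$ and $v=A^T\Sigma^{-1}y$. Then $\rho=\lambda\Sigma^{-1}y$, $u=z\odot v$, and $G=\lambda y^T\Sigma^{-1}y\le\|y\|^2$. Moreover,
$$\lambda\|u\|^2=\rho^TA_zu=\rho^T(y-\rho)\le\|y\|^2/4,$$
which also gives the identity for $G$. Differentiating $\phi=G+\mu\|f(z)\|^2$ yields $\partial_i\phi=2z_i(\mu\kappa(z_i)-\lambda v_i^2)$. Equation (2) follows from $\partial_jv=-2u_jA^T\Sigma^{-1}a_j$. ∎

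We call the problem **benign** if $\phi$ has exactly one stationary point $z^*$ and $\nabla^2\phi(z^*)\succ0$. In that case $(u(z^*),z^*)$ is the global minimizer of $F$. Set
$$\tau_f=\inf\{\zeta^2\kappa(\zeta):\ \zeta\in\mathcal Z,\ \kappa(\zeta)\ge0,\ \kappa'(\zeta)\le0\},\qquad\inf\emptyset=\infty .$$

**Proposition 2.** *If $\|y\|^2<4\mu\tau_f$, the problem is benign for all $A$ and $\lambda$. For every $Y>8\mu\tau_f$ there is a problem with $\|y\|^2=Y$ that is not benign.*

The proof is in Appendix A. As an example, consider the nonlinearity that produces the Laplace prior [1, Proposition 8]. It is defined by $f^{-1}(x)^2=-2b^2\ln(1-\Upsilon(x))$, where $b>0$ and $\Upsilon$ is the normal distribution function. Then $\kappa(f^{-1}(x))=xM(x)/b^2$, where $M=(1-\Upsilon)/\Upsilon'$. The classical bound $M(x)>x/(1+x^2)$ gives $(xM)'=(1+x^2)M-x>0$. Hence $\tau_f=\infty$, and this problem is benign for all data.

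For $f=\ln$ we have $\tau_f=1/2$, so Proposition 2 leaves a gap between $2\mu$ and $4\mu$. The next theorem closes it. It also establishes the inequality
$$\sum_{i=1}^n\max\{1,z_i\}^2\,\big(\partial_i\phi(z)\big)^2\ \ge\ \sigma\,\big(\phi(z)-F^*\big)\qquad\text{for all }z\in(0,\infty)^n .\tag{3}$$

**Theorem 3.** *Let $f=\ln$ and $\psi(t)=\phi(e^t)$. For all $A$, $\lambda$, $y$ and $t$,*
$$\nabla^2\psi(t)\succeq\big(2\mu-\tfrac12\|y\|^2\big)I .$$
*If $\|y\|^2<4\mu$, the problem is benign and (3) holds with $\sigma=4\mu-\|y\|^2$. For every $Y>4\mu$ there is a problem with $m=n=2$ and $\|y\|^2=Y$ in which $F$ has a non-global local minimizer.*

The proof is in Appendix B. The extremal matrix has two parallel columns, and better matrices tolerate much larger data. To state this, define
$$P=A^TA(A^TA+\lambda I)^{-1},\qquad p_s=\min_{|S|=s}\lambda_{\min}(P_{SS}),\qquad E=\min_c\big(\|y-Ac\|^2+\lambda\|c\|^2\big).$$
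We call $E$ the energy of the data. It satisfies $E\le\|y\|^2$, and $E\le\|\nu\|^2+\lambda\|c\|^2$ whenever $y=Ac+\nu$.

**Theorem 4.** *Let $f=\ln$. Suppose that, for some $s\in\{1,\dots,n\}$,*
$$\Delta:=p_s-p_\star>0\qquad\text{and}\qquad E\le\mu\Delta s/100 .$$
*Then the problem is benign, and (3) holds with $\sigma=\mu\Delta/400$.*

The proof is in Appendix C. For $f=\ln$, the minimizers found in [1, Proposition 2] lie in $[1,e]^n$, and Theorem 4 reaches beyond this box. For instance, take $\lambda=\mu=1$ and $y=xa_1$ with $x$ of order $\sqrt s$. Then $F^*\le1+\ln^2x$, whereas $\phi\ge E/e^2=P_{11}x^2/e^2$ on the box.

### B. Convergence of CG-LS

Let $L>0$ bound the eigenvalues of $\nabla_z^2F$ from above on $\{F\le F_0\}$, and put $\eta_0=\alpha\gamma^2\min\{1,\beta\gamma^2/L\}$.

**Theorem 5.** *(a) If the problem is benign, then for every $z_0\in\mathcal Z^n$ there is $\sigma_0>0$ such that, for all $k\ge0$,*
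$$\eta_0\|\nabla F(u_k,z_k)\|^2\ \le\ F_k-F^*\ \le\ (1-\eta_0\sigma_0)^k(F_0-F^*).$$
*The squared distance from $(u_k,z_k)$ to the global minimizer is $O(F_k-F^*)$. If $f=\ln$ and (3) holds, one may take*
$$\sigma_0=\sigma/Z^2,\qquad Z=\sup_k\max\{1,\|z_k\|_\infty\}\le e^{\sqrt{F_0/\mu}} .$$

*(b) Under the hypotheses of Theorem 4, let $J=1$ and $z_0\in[1,e^2]^n$, and use the norm $\sqrt{\mu/2}\,\|\cdot\|$ in every step. Then $F_k-F^*\le\varepsilon(F_0-F^*)$ whenever*
$$k\ge Cn\big(1+n\|A\|^2/\lambda\big)\ln(1/\varepsilon),$$
*where $C$ depends only on $\alpha$, $\beta$ and lower bounds for $\Delta$ and $s/n$.*

The proof is in Appendix D. For $\mu=2$, part (b) uses the descent rule and covers the initialization of gCG-LS in [1]. Outside the benign regime the limit need not be a global minimizer, but the linear rate persists for almost all data.

**Theorem 6.** *Suppose that $A$ has no zero column and that $\kappa'$ has at most countably many zeros, as is the case for every real analytic $f$. Then, for Lebesgue-almost every $y$ and every $z_0$, the sequence $(u_k,z_k)$ converges to a stationary point of $F$. Its distance to that point and $\|\nabla F(u_k,z_k)\|$ are $O(q^k)$ for some $q<1$.*

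The proof is in Appendix E.

### C. Compressive Sensing

The constant $p_\star$ in Theorem 4 cannot be lowered.

**Theorem 7.** *Let $f=\ln$ and $n\to\infty$. Let $A$ be random, with $AO$ distributed as $A$ for every orthogonal $O$, and suppose that $n^{-1}\operatorname{tr}P\to p>0$ in probability. The following hold with probability tending to one.*

*(a) If $p>p_\star$, the hypotheses of Theorem 4 hold simultaneously for all $y$ with $E\le\theta\mu n$. The constant $\theta>0$ and positive lower bounds for $\Delta$ and $s/n$ depend only on $p$.*

*(b) If $p<p_\star$, there is a noise-free measurement $y$ of a one-sparse signal, with $E\le C_p\mu$, for which $F$ has a non-global local minimizer. The constant $C_p$ depends only on $p$.*

The proof is in Appendix F. Suppose that $A$ has independent standard Gaussian entries, $\lambda$ is fixed, and $m/n$ tends to a limit in $(0,1)$. Then all $m$ singular values of $A$ tend to infinity in probability [13], so $p$ is the limiting sampling ratio. The ratios $0.3$ and $0.5$ tested in [1] lie well above $p_\star$.

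## III. Conclusion and Future Work

We have replaced the $O(1/K)$ stationarity bound for CG-LS by a linear rate, and have given explicit conditions under which the limit is the global minimizer. The thresholds $4\mu$ and $p_\star$ are sharp.

The constants $100$ and $400$ in Theorem 4 have not been optimized, and the resulting $\theta$ is small. The exact energy threshold above $p_\star$ remains open. It would also be useful to have a version of Theorem 4 for tomographic matrices, where the diagonal of $P$ can vary greatly across wavelet scales.

## IV. Appendix

Replacing $(A,y,u,F)$ by $(A/\sqrt\lambda,\ y/\sqrt\mu,\ u\sqrt{\lambda/\mu},\ F/\mu)$ reduces (1) to $\lambda=\mu=1$. We use this normalization everywhere except in the proof of Theorem 5(a). Thus $\Sigma=I+A_zA_z^T$, $\rho=\Sigma^{-1}y$ and $u=A_z^T\rho$.

### A. Proposition 2 Details

By Lemma 1, a stationary point satisfies $0\le z_i^2\kappa(z_i)=u_i^2\le\|y\|^2/4<\tau_f$. Hence $\kappa'(z_i)>0$ for all $i$, and (2) is positive definite.

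Every trajectory of the gradient flow of $\phi$ stays in a compact set and has a stationary cluster point. That point is a nondegenerate local minimizer, so the trajectory converges to it. The basins of attraction are therefore disjoint open sets covering the connected set $\mathcal Z^n$, and there is only one.

For the converse, choose $\zeta$ with $\kappa(\zeta)\ge0$, $\kappa'(\zeta)\le0$ and $8\zeta^2\kappa(\zeta)<Y$. Set
$$A=\begin{bmatrix}a&a\\0&0\end{bmatrix},\qquad 2a^2\zeta^2=1,\qquad y_1^2=8\zeta^2\kappa(\zeta),\qquad y_2^2=Y-y_1^2 .\tag{4}$$
At $z=(\zeta,\zeta)$ we have $u_1=u_2$ and $u_i^2=y_1^2/8$, so this point is stationary. By (2), the second derivative in the direction $(1,-1)$ is $4\zeta\kappa'(\zeta)\le0$. ∎

### B. Theorem 3 Details

We have $\psi(t)=G(e^t)+\|t\|^2$, and we may assume $y\ne0$. Let dots denote derivatives in $t$ along a direction $w$. Then $\dot\Sigma=2A_zD\{w\}A_z^T$ and $\ddot\Sigma=4A_zD\{w\odot w\}A_z^T$.

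Put $V=\sum_iu_i^2w_i$. Since $\rho^T\dot\Sigma\rho=2V$ and $\rho^T\Sigma\rho=G$, the Cauchy–Schwarz inequality gives
$$\ddot G=2(\dot\Sigma\rho)^T\Sigma^{-1}(\dot\Sigma\rho)-\rho^T\ddot\Sigma\rho\ \ge\ \frac{8V^2}{G}-4\sum_iu_i^2w_i^2 .$$

Let $w_+=\max\{0,\max_iw_i\}$ and $w_-=\max\{0,-\min_iw_i\}$. Since $w_i\in[-w_-,w_+]$, we have $w_i^2\le(w_+-w_-)w_i+w_+w_-$. Minimizing over $V$ and then applying Lemma 1 yields
$$\begin{aligned}\ddot G&\ge\frac{8V^2}G-4(w_+-w_-)V-4w_+w_-\|u\|^2\\&\ge-\frac G2(w_+-w_-)^2-4w_+w_-\|u\|^2\ \ge\ -\frac{\|y\|^2}2\,(w_+^2+w_-^2).\end{aligned}\tag{5}$$
As $w_+^2+w_-^2\le\|w\|^2$, the Hessian bound follows.

If $\|y\|^2<4$, strong convexity shows that the problem is benign and that $\|\nabla\psi\|^2\ge(4-\|y\|^2)(\psi-F^*)$. This implies (3), because $\partial_i\psi=z_i\partial_i\phi$.

For sharpness, use (4) with $4<y_1^2=8\ln\zeta<\min\{Y,8\}$. The second measurement only adds a constant to the cost. Applying (5) to the first measurement with $w=(1,1)$ shows that $\psi$ is strictly convex on the diagonal. The stationary point $(\ln\zeta,\ln\zeta)$ therefore minimizes $\psi$ on the diagonal.

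The curvature at that point along $(1,-1)$ is negative, since $\kappa'(\zeta)<0$. Hence the minimum of $\psi$ over $\{t_1\le t_2\}$ is strictly smaller than its minimum over the diagonal.

Now multiply the first column of $A$ by $e^\epsilon$. In the variable $x=(t_1+\epsilon,t_2)$, the reduced cost becomes $\psi(x)-2\epsilon x_1+\epsilon^2$. For small $\epsilon>0$, its minimum over $\{x_1\le x_2\}$ is still attained at a point with $x_1<x_2$. This point is a local minimizer, and exchanging its coordinates strictly lowers the cost. Since $F(u,z)\ge\phi(z)$, it gives a non-global local minimizer of $F$. ∎

### C. Theorem 4 Details

**Step 1: eliminating the scales.** For $x\in\mathbb R$ define
$$r(x)=\min_{t\in\mathbb R}\,(x^2e^{-2t}+t^2),\qquad\text{and let}\qquad H(c)=\|y-Ac\|^2+\sum_ir(c_i).$$
Then $F(u,z)\ge H(z\odot u)$ and $\min H=F^*\le E$.

The minimizer $\hat t=\hat t(x)\ge0$ solves $\hat te^{2\hat t}=x^2$. It is smooth, Lipschitz, and increasing in $|x|$. Direct calculation gives
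$$r=\hat t+\hat t^2,\qquad r'=2xe^{-2\hat t},\qquad \tfrac12r''=e^{-2\hat t}\,\frac{1-2\hat t}{1+2\hat t}.$$
For $\xi\ge0$, the derivative of $e^{-\xi}(1-\xi)/(1+\xi)$ is $e^{-\xi}(\xi^2-3)/(1+\xi)^2\ge-3$. Consequently
$$\tfrac12r''\ge1-6\hat t,\qquad \min\tfrac12r''=-\omega,\qquad \omega:=(2-\sqrt3)e^{-\sqrt3}.\tag{6}$$
Note that $p_\star=\omega/(1+\omega)>1/25$.

Since $I-P=(I+A^TA)^{-1}$, the definition of $p_s$ implies
$$\|w_S\|^2\le(1-p_s)\big(\|Aw\|^2+\|w\|^2\big)\qquad\text{for all }w\text{ and all }|S|\le s .\tag{7}$$

**Step 2: estimates valid at every point.** Fix $z=e^t$, and put $u=u(z)$, $c=z\odot u$ and $\hat t_i=\hat t(c_i)$. Define
$$g_i=t_i-u_i^2,\qquad \Gamma^2=\sum_i\max\{1,z_i^{-2}\}\,g_i^2,\qquad W=\sqrt E+\Gamma .$$
The left side of (3) equals $4\Gamma^2$. It therefore suffices to show that $\phi(z)-F^*\le1600\,\Gamma^2/\Delta$. We first prove
$$\phi(z)-H(c)\le\Gamma^2,\qquad \|\nabla H(c)\|^2\le2\Gamma^2,\qquad G\le\sqrt E\,W .\tag{8}$$

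The function $t\mapsto c_i^2e^{-2t}+t^2$ has second derivative at least $2$, and its derivative at $t_i$ is $2g_i$. This gives the first inequality.

For the second, put $\delta_i=t_i-\hat t_i$ and $X_i=1-e^{-2\delta_i}$. These have the same sign, and $g_i=\delta_i+\hat t_iX_i$. Thus $|\delta_i|\le|g_i|$, and
$$g_i^2\ge4\hat t_i\delta_iX_i\ge\frac{2\hat t_iX_i^2}{\max\{1,e^{-2\delta_i}\}} .$$
Since $a_i^T\rho=c_ie^{-2t_i}$, we obtain
$$\tfrac14(\partial_iH)^2=c_i^2\big(e^{-2\hat t_i}-e^{-2t_i}\big)^2=\hat t_ie^{-2\hat t_i}X_i^2\le\tfrac12\max\{1,z_i^{-2}\}\,g_i^2 .$$

For the third, let $v=A^T\rho$, so that $v_i=u_i/z_i$. If $z_i\ge1$, then $v_i^2\le u_i^2$. If $z_i<1$, then $|g_i|=|t_i|+u_i^2$, and
$$v_i^2-u_i^2\le2|t_i|v_i^2\le\frac{g_i^2}{2z_i^2}.$$
Write $y=\rho^0+Ac^0$ with $\|\rho^0\|^2+\|c^0\|^2=E$. Then $G=\rho^T\rho^0+v^Tc^0$, so
$$G^2\le E\big(\|\rho\|^2+\|v\|^2\big)\le E\big(G+\Gamma^2/2\big).$$
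This yields $G\le E+\Gamma\sqrt E$ and completes the proof of (8).

Set $\epsilon=\Delta/12$ and $B=\epsilon s/8$. By hypothesis, $E\le B$.

**Step 3: the case $\Gamma^2\le\epsilon B$.** Here (8) gives $\|u\|^2\le G\le3B/2$. From $\hat t_ie^{2\hat t_i}=u_i^2e^{2t_i}$ we get $\hat t_i\le\max\{t_i,u_i^2\}\le u_i^2+|g_i|$. Therefore
$$\#\{i:\hat t_i>\epsilon\}\le\frac{2\|u\|^2}\epsilon+\frac{4\Gamma^2}{\epsilon^2}\le\frac{7B}\epsilon .$$
A global minimizer $c^*$ of $H$ satisfies $\sum_i\hat t(c_i^*)\le E$, so it has at most $B/\epsilon$ such indices.

Let $S$ be the union of these two index sets. Then $|S|\le s$. Along the segment from $c$ to $c^*$, every coordinate outside $S$ has $\hat t\le\epsilon$. By (6) and (7), on this segment,
$$\tfrac12w^T\nabla^2H\,w\ge\|Aw\|^2+(1-6\epsilon)\|w\|^2-(1+\omega)\|w_S\|^2\ge\big((1+\omega)\Delta-6\epsilon\big)\|w\|^2 .$$
Thus $\nabla^2H\succeq\Delta I$ on the segment. Together with (8), this gives
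$$\phi(z)-F^*\le\Gamma^2+\frac{\|\nabla H(c)\|^2}{2\Delta}\le\frac{2\Gamma^2}\Delta,\qquad \|c-c^*\|\le\frac{\sqrt2\,\Gamma}\Delta .$$

Since $|\delta_i|\le|g_i|$ and $\hat t$ is Lipschitz, we also have $\|t-\hat t(c^*)\|\le C\Gamma$, with $C$ independent of $t$. Hence $z^*=e^{\hat t(c^*)}$ is the only stationary point, and the Hessian there is nonsingular. As $z^*$ is a minimizer, the problem is benign.

**Step 4: the case $\Gamma^2>\epsilon B$.** We first bound $\phi$ at an arbitrary point. Let $S$ now index the $s$ largest $t_i$, and put $\ell=\max\{0,\min_{i\in S}t_i\}$. Using (8) and $E\le s$,
$$\ell\le\frac1s\sum_{i\in S}\big(u_i^2+|g_i|\big)\le\frac{2W}{\sqrt s},\qquad \ell\|u\|^2\le2W^2 .$$

Adding $\|w_{S^c}\|^2$ to both sides of (7) gives $p_s\|w\|^2\le\|Aw\|^2+\|w_{S^c}\|^2$. Apply this to $w=c-c^0$, for which $Aw=\rho^0-\rho$. Since $\|\rho\|^2+\|c_{S^c}\|^2\le e^{2\ell}G$ and $p_s>1/25$, the triangle inequality yields
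$$\|c\|\le6\sqrt E+5e^\ell\sqrt G\le11e^\ell W .\tag{9}$$

The inequality $\xi\le e^{2\xi}/(2e)$, applied to $\xi=t_i-\ell$, now gives
$$\sum_it_iu_i^2\le\ell\|u\|^2+\frac{e^{-2\ell}\|c\|^2}{2e}\le25W^2 .$$
Since $\|t\|^2=\sum_it_iu_i^2+t^Tg$, it follows that $\|t\|^2\le50W^2+\Gamma^2$. Therefore $\phi(z)=G+\|t\|^2\le52W^2$.

In the present case $E\le B<12\Gamma^2/\Delta$, so $W^2\le2(E+\Gamma^2)\le26\Gamma^2/\Delta$. Hence $\phi(z)-F^*\le\phi(z)\le1352\,\Gamma^2/\Delta$. ∎

### D. Theorem 5 Details

**Part (a).** We begin with the descent estimate of [1, Proposition 3]. We reprove it because the sublevel set need not be convex.

Consider the first step taken from $(u_k,z_k)$, with $\nabla_zF\ne0$, and let $\varphi(\eta)=F(u_k,z_k+\eta d)$. By coercivity there is a first $\eta_1>0$ with $\varphi(\eta_1)=\varphi(0)$. On $[0,\eta_1]$ we have $\varphi''\le L\gamma^{-2}\|\nabla_zF\|_*^2$, while $\varphi'(0)=-\|\nabla_zF\|_*^2$. Hence $\eta_1\ge2\gamma^2/L$, and every $\eta\le\gamma^2/L$ passes the line search test.

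The remaining steps of the iteration do not increase the cost. Therefore, for any problem,
$$F_k-F_{k+1}\ge\eta_0\|\nabla\phi(z_k)\|^2=\eta_0\|\nabla F(u_k,z_k)\|^2 .\tag{10}$$

Suppose the problem is benign. The ratios $\|\nabla\phi\|^2/(\phi-F^*)$ and $(\phi-F^*)/\|z-z^*\|^2$ are then bounded away from zero on $\{\phi\le F_0\}\setminus\{z^*\}$. This follows from Taylor's theorem near $z^*$ and from compactness elsewhere.

The first bound and (10) give the stated rate. The second bound and the smoothness of $u(\cdot)$ give the estimate for the iterates. Finally, (3) implies $\|\nabla\phi(z_k)\|^2\ge\sigma Z^{-2}(F_k-F^*)$, and $\mu\|\ln z_k\|^2\le F_0$ gives the bound on $Z$.

**Part (b).** In normalized variables, $F_0\le E+4n\le5n$. The trial points are
$$z_i^+=z_i-2\eta\,\partial_i\phi=z_i-4\eta\,\frac{\ln z_i-u_i^2}{z_i},\qquad 0\le\eta\le1 .$$
If $z_i\le1$, then $z_i^+\ge z_i$. If $z_i>1$, then $z_i^+\ge z_i(1-2/e)>1/4$. All trial segments thus lie in $[1/4,\infty)^n$, where
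$$\nabla_z^2F=2A_u^TA_u+2D\{(1-\ln z)/z^2\}\preceq L'I,\qquad L'=10n\|A\|^2+77 .$$
The accepted step therefore has $2\eta\ge\beta/L'$, and $F_k-F_{k+1}\ge(\alpha\beta/L')\|\nabla\phi(z_k)\|^2$.

It remains to bound $Z$. The line search test gives $\|z_{k+1}-z_k\|^2\le2F_0/\alpha\le10n/\alpha$. A coordinate $z_i\ge e$ can increase only if $u_i^2>1$, in which case $z_i\le|c_i|$.

The bound (9) holds at every point, and $s\ell^2\le\|t\|^2\le5n$ along the iterates. Hence $\|c\|\le11e^{\sqrt{5n/s}}\sqrt{5n}$, and
$$Z\le e^2+11e^{\sqrt{5n/s}}\sqrt{5n}+\sqrt{10n/\alpha}.$$
By (3), each iteration multiplies $F_k-F^*$ by at most $1-\alpha\beta\Delta/(400L'Z^2)$. ∎

### E. Theorem 6 Details

If $f$ is analytic and $\kappa'\equiv0$, then $f^2$ is a quadratic polynomial, which contradicts coercivity at $z_{\min}$. So every analytic $f$ satisfies the hypothesis.

**The exceptional set.** By Lemma 1, $z$ is stationary for the data $y$ exactly when some $\rho$ satisfies
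$$\kappa(z_i)=(a_i^T\rho)^2\quad(1\le i\le n),\qquad y=(I+A_zA_z^T)\rho .$$
For each $i$, either fix $z_i$ at a zero of $\kappa'$, or choose a component interval of $\{\kappa'\ne0\}$ and solve the $i$th equation for $z_i$ in it. There are countably many such choices. Each makes $z$, and hence $y$, a $C^1$ function of $\rho$ on an open subset of $\mathbb R^m$. We discard three null sets of data.

First, if some $z_i$ was fixed, then the $i$th equation confines $\rho$ to at most two hyperplanes. We discard their images. For every choice, we also discard the images of the hyperplanes $a_i^T\rho=0$.

Second, if no $z_i$ was fixed, the Jacobian of $\rho\mapsto y$ is
$$\Sigma+4A_uD\{z\odot\kappa'(z)\}^{-1}A_u^T .$$
By the identity $\det(I+XY)=\det(I+YX)$, it is singular exactly when (2) is singular. We discard the critical values, which form a null set by Sard's theorem.

Third, the remaining stationary points lie on countably many local $C^1$ branches $y\mapsto z(y)$. Along a branch, the cost has gradient $2\rho$ with respect to $y$. The data at which two branches have equal cost but different $\rho$ therefore form a $C^1$ hypersurface. We discard all these hypersurfaces.

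For every remaining $y$, all stationary points are nondegenerate. Moreover, two stationary points with the same cost and the same $u$ coincide, because they have the same $\rho$ and $z_i=u_i/(a_i^T\rho)$.

**Convergence.** By (10), every cluster point $\bar z$ of $(z_k)$ is stationary, with cost $F_\infty=\lim F_k$. By compactness and nondegeneracy there are finitely many of them. Near each one,
$$\|z-\bar z\|\le C\|\nabla\phi(z)\|,\qquad \phi(z)-F_\infty\le C\|\nabla\phi(z)\|^2 .$$
For all large $k$, the point $z_k$ lies in one of these neighborhoods. Thus (10) shows that $F_k-F_\infty$ and $\|\nabla\phi(z_k)\|$ decay geometrically.

Strong convexity in $u$ gives
$$\|u_k-u_{k-1}\|^2\le F(u_{k-1},z_k)-F_k\le F_{k-1}-F_k,$$
so $u_k$ converges geometrically. All cluster points then have the same cost and the same $u$, so they coincide. The bound on $\|z-\bar z\|$ gives the rate for $z_k$. ∎

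### F. Theorem 7 Details

Put $\bar p=n^{-1}\operatorname{tr}P$ and condition on the spectrum of $P$. For a fixed unit vector $w$, the quantity $w^TPw$ is distributed as a $2$-Lipschitz function of a uniform point on the sphere, with mean $\bar p$. Concentration on the sphere [13, Theorem 5.1.4] bounds the probability of a deviation larger than $\epsilon$ by $2e^{-c_0n\epsilon^2}$, where $c_0>0$ is absolute.

The norm of a symmetric $s\times s$ matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the unit sphere. Such a net exists with at most $9^s$ points. A union bound gives
$$\mathbb P\Big(\max_{|S|=s}\|P_{SS}-\bar pI\|>2\epsilon\Big)\le2\,(9en/s)^s\,e^{-c_0n\epsilon^2}.\tag{11}$$

**Part (a).** Take $\epsilon=(p-p_\star)/8$ and $s=\lceil\xi n\rceil$, with $\xi>0$ so small that the right side of (11) tends to zero. Then $\Delta\ge(p-p_\star)/2$ with probability tending to one. We may take $\theta=\xi(p-p_\star)/200$.

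**Part (b).** We reduce the problem to one dimension. Let $Q=I-P$, let $e_1$ be the first coordinate vector, and set
$$q=Qe_1/Q_{11},\qquad b_n=1/Q_{11}-1 .$$
Apply (11) with $s=2$ and $\epsilon=n^{-1/4}$. In probability, $Q_{11}\to1-p$ and $\max_{j\ge2}|q_j|\to0$. Since $\|q\|\le1/Q_{11}$, we may assume $\|q\|\le2$, and
$$b_n\to b:=\frac p{1-p}\in(0,\omega),\qquad \sum_{j\ge2}q_j^4\to0 .$$

Consider $\chi(x)=b(x-x_0)^2+r(x)$. Its stationary points solve $x+r'(x)/(2b)=x_0$. By Step 1 of Appendix C, the left side has finitely many critical points, decreases somewhere because $b<\omega$, and tends to $\pm\infty$ with $x$.

For $x_0$ in some open interval, $\chi$ therefore has two nondegenerate local minimizers $x_1<x_2$ that depend smoothly on $x_0$. The derivative of $\chi(x_1)-\chi(x_2)$ with respect to $x_0$ is $2b(x_2-x_1)\ne0$. We can thus fix $x_0$, depending only on $p$, so that one of them is not global.

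Let $\chi_n$ be $\chi$ with $b_n$ in place of $b$. There is $\xi>0$ such that, for $b_n$ close to $b$, the function $\chi_n$ has a uniformly bounded local minimizer $\bar x$ satisfying
$$\chi_n(\bar x)\ge\min\chi_n+\xi,\qquad \chi_n(x)\ge\chi_n(\bar x)+\xi(x-\bar x)^2\quad\text{for }|x-\bar x|\le\xi .$$

Take $y=x_0a_1$, so that $E\le x_0^2$. Define
$$H_0(c)=\|y-Ac\|^2+r(c_1)+\sum_{j\ge2}c_j^2 .$$
Write $c=x_0e_1+(c_1-x_0)q+w$, where $w_1=0$. Since $Q^{-1}=I+A^TA$ and $q^TQ^{-1}w=0$,
$$H_0(c)=\chi_n(c_1)+w^TQ^{-1}w .$$
Put $\bar c=x_0e_1+(\bar x-x_0)q$. Because $Q^{-1}\succeq I$ and $\|q\|\le2$, there is $\xi'>0$, independent of $n$, such that
$$H_0(c)\ge H_0(\bar c)+\xi'\|c-\bar c\|^2\qquad\text{for }\|c-\bar c\|\le\xi .$$

The inequality $e^{-2t}\ge1-2t$ gives $x^2-x^4\le r(x)\le x^2$. Hence $H\le H_0$ everywhere, and on the ball $\|c-\bar c\|\le\delta$,
$$H_0(c)-H(c)\le\sum_{j\ge2}c_j^4\le8\delta^4+o(1).$$

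Fix $\delta\le\xi$ with $8\delta^4<\min\{\xi,\xi'\delta^2\}$. With probability tending to one, $H>H_0(\bar c)\ge H(\bar c)$ on the boundary of the ball. So $H$ has a local minimizer $c$ inside the ball, and
$$H(c)>H_0(\bar c)-\xi\ge\min H_0\ge\min H .$$
Finally, $F(u,z)\ge H(z\odot u)$, with equality at $z=e^{\hat t(c)}$ and $u_i=c_i/z_i$. This point is a non-global local minimizer of $F$. ∎

## References

[1] C. Lyons, R. G. Raj, and M. Cheney, "A compound Gaussian least squares algorithm and unrolled network for linear inverse problems," arXiv:2305.11120, 2023.

[2] C. Lyons, R. G. Raj, and M. Cheney, "Deep regularized compound Gaussian network for solving linear inverse problems," *IEEE Trans. Comput. Imaging*, vol. 10, 2024.

[3] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, 2013.

[4] D. Calvetti, E. Somersalo, and A. Strang, "Hierarchical Bayesian models and sparsity: $\ell_2$-magic," *Inverse Problems*, vol. 35, 2019.

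[5] D. Sanz-Alonso and N. Waniorek, "Hierarchical Bayesian inverse problems: A high-dimensional statistics viewpoint," arXiv:2401.03074, 2024.

[6] D. Calvetti, M. Pragliola, and E. Somersalo, "Sparsity promoting hybrid solvers for hierarchical Bayesian inverse problems," arXiv:2003.06532, 2020.

[7] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," arXiv:1412.5632, 2014.

[8] Z. Wang, H. Liu, and T. Zhang, "Optimal computational and statistical rates of convergence for sparse nonconvex learning problems," arXiv:1306.4960, 2013.

[9] G. H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," *SIAM J. Numer. Anal.*, vol. 10, 1973.

[10] C. Poon and G. Peyré, "Smooth bilevel programming for sparse regularization," in *Advances in Neural Information Processing Systems*, 2021.

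[11] B. T. Polyak, "Gradient methods for the minimisation of functionals," *USSR Comput. Math. Math. Phys.*, vol. 3, 1963.

[12] S. Durand and M. Nikolova, "Stability of the minimizers of least squares with a non-convex regularization. Part I: Local behavior," *Appl. Math. Optim.*, vol. 53, 2006.

[13] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
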